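# Stalling and tower-type delays in multirobot rendezvous with visibility sensors

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper establishes limits of the Perimeter Minimizing Algorithm of Ganguli, Cortés and Bullo for synchronous point robots with line-of-sight sensors and a fixed clearance from the walls. For every even $n\ge6$ we construct a polygon and an open set of connected configurations of $n$ robots from which rendezvous is never achieved. The algorithm's convergence theorem is therefore false, even if a set of measure zero is discarded. In an L-shaped room, we construct an open set from which the time to halve the diameter of the group is at least a tower of exponentials of height linear in $n$. Both results hold for every sensing range, step size and clearance. Finally, in a large L-shaped room, every memoryless local law that leaves isolated robots at rest, preserves connectivity and never increases the perimeter fails to achieve rendezvous, unless a robot with a single neighbor can move exactly onto that neighbor.**

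## I. Introduction

In the rendezvous problem, robots that sense only their surroundings must converge to a common point. The standard approach is to shrink the convex hull of the group while constraining each move so that neighbors remain neighbors. Ganguli, Cortés and Bullo [1] carried this approach to nonconvex environments, where walls block the lines of sight. Their main theorem asserts that every connected group achieves rendezvous. This paper asks how far that assertion can be strengthened, and finds that it has to be weakened.

Without walls, the approach is well understood. The circumcenter algorithm of [2] gathers $n$ robots in $O(n^2)$ rounds, and this bound is tight [3]. For a group of diameter $\Delta$, a large class of protocols takes $O(\Delta^2)$ rounds, and every protocol that moves within local convex hulls needs $\Omega(\Delta^2)$ rounds in the worst case [4]. An impossibility result for error-tolerant, hull-diminishing algorithms is proved in [5], but it relies on unbounded asynchrony.

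Inside polygons, [6] studies how oblivious robots can come to see each other, and [7] shows that certain planned motions that maintain mutual visibility get stuck. Tower-type convergence times were found by Chazelle [8] for bird flocking, by a different mechanism. We know of no earlier counterexample or superpolynomial lower bound for the algorithm of [1].

We keep the ideal model of [1]: synchronous memoryless point robots, exact sensing, and an environment without holes. The clearance $\epsilon$ is fixed. The simulations in [1] reduce $\epsilon$ at every step, and that variant is not covered here. All numbered references to [1] concern its arXiv version.

The contributions are the following.

1. The algorithm can stall on an open set of initial conditions (Theorem IV.3).
2. It can need a tower of exponentials of rounds to halve the diameter, for instance from an evenly spaced chain around one corner (Theorem V.2). Thirty robots can need more than $2^{2059}$ rounds.
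3. Stalling affects every memoryless local law that leaves isolated robots at rest, preserves connectivity, never increases the perimeter, and never sends a robot exactly onto its only neighbor (Theorem VI.1).

All three results come from sight lines that graze, or nearly graze, a corner. A robot on such a line cannot pass the corner while a neighbor behind it is below the line. That neighbor approaches the line only by averaging.

Section II collects geometric notions and Section III recalls the algorithm. Sections IV–VI state the three results. The proofs are in Appendices I–III.

## II. Geometric notions

We write $B(p,r)$ for a closed ball, $\operatorname{co}$ for the convex hull, and $\operatorname{CC}(X)$ for the center of the smallest disk containing $X$. For an environment $Q$, the set $Q_\epsilon$ consists of its points at distance at least $\epsilon$ from $\partial Q$. Two points *see* each other if their segment lies in $Q_\epsilon$, and $\mathcal V(p)$ is the set of points that $p$ sees.

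The relative convex hull $\operatorname{rco}(X)$ is the smallest set that contains $X$ and, with any two of its points, their shortest path in $Q_\epsilon$. We use three standard facts about finite sets $X$ in a simply connected environment; see [9] and [1, Section II and Appendix II].

- The boundary of $\operatorname{rco}(X)$ consists of shortest paths between points of $X$.
- The perimeter of $\operatorname{rco}(X)$ increases strictly under strict inclusion of hulls.
- If some $p\in X$ sees all of $X$, then $\operatorname{rco}(X)\subseteq\operatorname{co}(X)$, and the hull is the same whether taken in $Q_\epsilon$ or in $\mathcal V(p)$.

**Remark II.1 (Circumcenters)** Let $X$ be compact and convex with circumradius $\rho>0$. Then $c=\operatorname{CC}(X)$ is a convex combination $\sum\lambda_kz_k$ of distinct *contact points*, i.e., points of $X$ at distance $\rho$ from $c$. Hence $c$ is not an extreme point of $X$. Also, $\sum\lambda_k(z_k-c)=0$ gives $\lambda_k\rho\le(1-\lambda_k)\rho$, so every weight is at most $1/2$. If $X$ contains $a,b$ and lies in the disk with diameter $[a,b]$, then $c=(a+b)/2$. □

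**Definition II.2 (Rooms)** *Let $W=\{y\le g(x)\}$, where $g$ is concave and $1$-Lipschitz and its graph consists of finitely many rays, segments and circular arcs. A* room *is a set*
$$Q=\{|x|+|y|\le\Lambda\}\setminus\operatorname{int}W.$$
*Its* obstacle *$O$ is the open $\epsilon$-neighborhood of $W$. For $R\ge\epsilon$, the* L-shaped room of radius $R$ *is obtained by taking $W$ to be the closed $(R-\epsilon)$-neighborhood of $\{y\le-|x|\}$.*

We always take $\Lambda$ so large that the outer walls are never sensed. Rooms are allowable environments in the sense of [1], and near the robots $Q_\epsilon$ is the complement of the convex set $O$. In the L-shaped room, $\partial O$ has a single arc, a quarter circle of radius $R$ centered at the origin. For $R=\epsilon$ this room is a polygon with one reflex vertex.

Let $v$ be an interior point of an arc of $\partial O$. The *frame at $v$* has origin $v$, its $x$-axis along the tangent, pointing right, and its $y$-axis along the outward normal. A point is *low* if $y<0$. The negative $y$-axis lies in $O$, so a low point of $Q_\epsilon$ is either *left* ($x<0$) or *right* ($x>0$).

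**Lemma II.3 (Separation)** *In the frame at $v$:*

(i) *a low point sees only those points of $\{y\le0\}$ that are strictly on its own side of the $y$-axis;*

(ii) *if a sequence of points in $\{y\le0\}$, each seeing the next, joins a low left point to a low right point, then it contains a point of the $x$-axis strictly on each side of $v$.*

## III. Synchronous robots with visibility sensors and the Perimeter Minimizing Algorithm

Fix $\epsilon,r,s_{\max}>0$. A configuration is a tuple $P=(p_1,\dots,p_n)\in Q_\epsilon^n$. Two robots are adjacent in the sensing graph $\mathcal G_{\rm sens}$ if they see each other and are at distance at most $r$. We call $P$ *connected* if this graph is connected. A robot senses its neighbors and the visible walls within distance $r+\epsilon$. Let $\mathcal N_i$ consist of $p_i$ and the positions of its neighbors, and let $\mathcal H_i=\operatorname{rco}(\mathcal N_i)$.

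The constraint set $\mathcal C_Q(p,q)$ of [1, Table I] is computed as follows. Start with $\mathcal V(p)\cap B(\frac{p+q}2,\frac r2)$. While the boundary has a strictly concave point, take one closest to $[p,q]$ and intersect with the half-plane tangent to $\partial Q_\epsilon$ there. In a room, $O$ is convex, so at most one cut is made.

The constraint graph $\mathcal G_{\rm constr}$ is either $\mathcal G_{\rm sens}$ or its locally-cliqueless subgraph. The Perimeter Minimizing Algorithm [1, Table II] forms
$$X_i=\mathcal H_i\cap\bigcap_j\mathcal C_Q(p_i,p_j),\tag{1}$$
where $j$ ranges over the neighbors of $i$ in $\mathcal G_{\rm constr}$. Robot $i$ moves toward $\operatorname{CC}(X_i)$, stopping there or after distance $s_{\max}$. Read literally, [1] includes the term $j=i$ in (1). Our results hold with or without that term, and for either constraint graph.

We use the following properties from [1, Proposition IV.2 and its proof, Theorem IV.5, and Appendix II, Lemma II.2(i)].

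(P1) $\mathcal C_Q(p,q)=\mathcal C_Q(q,p)$ is a compact convex subset of $Q_\epsilon\cap B(\frac{p+q}2,\frac r2)$ containing $[p,q]$.

(P2) $X_i$ is compact and convex, and $p_i\in X_i\subseteq\operatorname{co}(\mathcal N_i)$.

(P3) $\mathcal G_{\rm constr}$ is a subgraph of $\mathcal G_{\rm sens}$ with the same connected components. Together with (P1), this implies that connected configurations remain connected.

Theorem V.4 of [1] asserts that (i) connectivity is preserved, (ii) the perimeter of $\operatorname{rco}(P)$ never increases, and (iii) each connected component converges to a point. We refute (iii).

## IV. The rendezvous problem: failure on an open set

**Definition IV.1 (Pins)** *A configuration is* pinned at $v$ *if, in the frame at $v$, exactly two robots lie on the $x$-axis, one strictly on each side of $v$, all other robots are low, and there are low robots on both sides.*

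**Lemma IV.2 (Pins are permanent)** *Under the Perimeter Minimizing Algorithm, a connected configuration pinned at $v$ remains pinned at $v$.*

Two pins therefore prevent rendezvous. A pin requires an exact tangency, so pinned configurations have measure zero. However, the algorithm can create these tangencies in one round.

**Theorem IV.3 (Stalling)** *Let $\epsilon,r,s_{\max}>0$, $m\ge2$ and $n=2m+2$. There are a polygonal room with $m$ reflex vertices and a nonempty open set $U$ of connected configurations of $n$ robots such that every trajectory of the Perimeter Minimizing Algorithm starting in $U$ satisfies*
$$\operatorname{diam}P[t]\ge(m-1)r\qquad\text{for all }t\ge0.$$

**Remark IV.4 (The step that fails in [1])** The proof of Lemma II.4(ii) in Appendix II of [1] claims the following. If $p_i$ is a vertex of the hull and $\operatorname{diam}X_i(P)>0$, then $\operatorname{diam}X_i$ is bounded away from zero near $P$, for fixed graphs.

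To see that this fails, take the path $1$–$2$–$3$. Put $p_1=p_2=v$ on an arc, and $p_3$ on the tangent at $v$, to the right. Then $X_2=[v,p_3]$. Now move $p_2$ slightly left along that tangent, and put $p_1$ at the other point of tangency from $p_2$. Then $X_2=\{p_2\}$. □

## V. The rendezvous problem: a lower bound on the time complexity

The construction behind Theorem IV.3 uses several corners and the range constraint. The next one uses a single corner, and neither the range nor the step bound is ever active. Polar angles are measured at the origin, clockwise from the upward vertical.

**Definition V.1 (Chains)** *In the L-shaped room of radius $R$, a configuration is an* $\alpha$-chain *if:*

(i) *for $1\le j<n$, the line through $p_j$ and $p_{j+1}$ is parallel to the tangent to the arc at a polar angle $\theta_j$, and lies at distance $R\delta_j$ above that tangent;*

(ii) *$|\theta_j|<n\alpha$, $\ \alpha<\theta_{j+1}-\theta_j<1.1\alpha$, and $0<\delta_j<\alpha^4$;*

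(iii) *$p_1$ lies to the left of the normal at $\theta_1$, and $p_n$ to the right of the normal at $\theta_{n-1}$, each at a distance from that normal in $]0.49\alpha R,\,0.56\alpha R[$.*

These are strict inequalities on $2n$ free parameters, so the $\alpha$-chains form an open set. This set contains evenly spaced chains, formed by consecutive vertices of a regular polygonal line around the arc. Define
$$T_1=0,\qquad T_{k+1}=T_k+2^{T_k}.$$
Thus $T_5=2059$, and $T_k$ is at least a tower of $k-2$ twos.

**Theorem V.2 (Tower lower bound)** *Let $\epsilon,r,s_{\max}>0$, $R\ge\epsilon$, $n\ge10$, and*
$$0<\alpha\le\min\Big\{\frac1{400n},\ \frac r{4R},\ \frac{s_{\max}}{2R}\Big\}.$$
*In the L-shaped room of radius $R$, every $\alpha$-chain $P[0]$ is connected, and its trajectory under the Perimeter Minimizing Algorithm satisfies*
$$\operatorname{diam}P[t]\ge\tfrac12\operatorname{diam}P[0]\qquad\text{for all }t\le T_{\lfloor n/5\rfloor}.$$

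**Remarks V.3** (i) Informally, each undisturbed edge keeps its direction while its clearance $\delta$ halves in every round. The robots arriving from behind lag below the edge by an amount $D$, and the new lag is at least $(D-\delta)/2$. So $D/\delta$ drops by at most one per round, and passing an edge takes time of order at least $1/\delta$. Meanwhile the clearances of all later edges keep halving. Each waiting time is therefore exponential in the previous one.

(ii) For $R=\epsilon$ the room is a polygon and the chain is short. For large $R$ the robots can be spaced about $\min\{r/4,s_{\max}/2\}$ apart, so that the diameter grows linearly with $n$. In both cases, for fixed $\epsilon,r,s_{\max}$, the initial distances and clearances can be taken polynomial in $n$ and $1/n$. □

## VI. Other control laws and actuation errors

A *local law* determines each robot's displacement from what that robot currently senses, independently of time and of $n$, and keeps the robots in $Q_\epsilon$. Consider the following properties.

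(L1) A robot that senses neither robots nor walls does not move.

(L2) For every configuration, the perimeter of $\operatorname{rco}(P)$ does not increase.

(L3) Connected configurations remain connected.

(L4) A robot with exactly one neighbor never moves exactly to that neighbor's current position, if it differs from its own.

Property (L1) is automatic for laws that commute with rotations. Properties (L2) and (L3) are parts (ii) and (i) of Theorem V.4 in [1]. As there, (L2) includes disconnected configurations. The Perimeter Minimizing Algorithm has all four properties.

**Theorem VI.1 (Obstruction for perimeter-nonincreasing laws)** *Let $\epsilon,r>0$. In a sufficiently large L-shaped room of radius $\epsilon$, there is a connected configuration of five robots from which no local law satisfying (L1)–(L4) achieves rendezvous.*

The need to move exactly onto a partner also arises in rendezvous with a crashed robot [10]. Here no robot is faulty, and the wall takes the place of the crash. Such exact moves are incompatible with multiplicative actuation errors of the kind simulated in [1, Section VI, (A2)].

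**Corollary VI.2 (Actuation errors)** *Let $\eta>0$. Suppose a local law satisfies (L1), and satisfies (L2) and (L3) whenever each displacement is multiplied by an arbitrary factor in $[1-\eta,1+\eta]$. Then it fails to achieve rendezvous from the configuration of Theorem VI.1, even if no error occurs.*

## VII. Conclusions

With a fixed clearance, the Perimeter Minimizing Algorithm does not converge from almost every connected configuration. Even around one corner, its time to halve the diameter has no elementary upper bound in $n$. A correct local law must give up one of (L1)–(L4).

We have not shown that giving up (L4) alone suffices. Theorem V.2 is only a lower bound, and we do not claim that its trajectories eventually converge.

## Appendix I. Proofs of results in Sections II and IV

*Proof of Lemma II.3:* Consider a segment in $Q_\epsilon$ from a low point to a point of $\{y\le0\}$. It can meet the $y$-axis only at $v$, and then $v$ is its endpoint. But every segment from $v$ to a low point enters $O$, because $\partial O$ is a circular arc near $v$. This proves (i).

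For (ii), apply (i) from the start of the sequence. The first point with $y=0$ exists and has $x<0$. Symmetrically, the last one has $x>0$. ∎

*Proof of Lemma IV.2:* By (P2), all robots remain in $\{y\le0\}$. Let $i$ be a low left robot. By Lemma II.3(i), $\mathcal N_i\subset\{x<0\}$, and $\mathcal N_i$ contains at most one point $a$ of the $x$-axis.

Thus every point of $X_i$ other than $a$ is low and left. If $a\in X_i$, then $a$ is an extreme point of $X_i$, and $X_i\ne\{a\}$. So $\operatorname{CC}(X_i)\neq a$ by Remark II.1, and robot $i$ remains low and left. Low right robots are symmetric.

The new configuration is connected by (P3). By Lemma II.3(ii), the two remaining robots lie on the $x$-axis, strictly on opposite sides of $v$. ∎

*Proof of Theorem IV.3:* We choose a small angle $\varphi$, then a small length $\eta$, and finally a small neighborhood of a reference configuration.

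*Step 1: the reference configuration.* Let $W$ be polygonal, with $m$ vertices of exterior angle $\varphi$, bounded sides of a common length $s$, and two unbounded sides. Let $v_j$ be the midpoint of the arc of $\partial O$ around the $j$th vertex, and let $L_j$ be the tangent there.

Put $p_{2j}$ and $p_{2j+1}$ on $L_j$, at distance $r/4$ to the left and right of $v_j$. Call the edge between them *short*. Take
$$s=r-\eta+\tfrac r2\cos\tfrac\varphi2-2\epsilon\sin\tfrac\varphi2 .$$
For $1\le j<m$, the segment $[p_{2j+1},p_{2j+2}]$ is then parallel to a side of $W$ and has length $r-\eta$. Place $p_1$ and $p_n$ so that the first and last edges also have this length and are parallel to the unbounded sides. Call these $m+1$ edges *long*. Their distance from $O$ is
$$\sigma=\tfrac r4\sin\tfrac\varphi2-\epsilon\big(1-\cos\tfrac\varphi2\big).$$

Fix $\varphi$ small enough that the following hold for all $0<\eta<r/100$:

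- $\sigma>0$ and $\|v_1-v_m\|>(m-1)r$;
- nonconsecutive robots are more than $r$ apart;
- the ball of radius $r/2$ about the midpoint of a long edge meets no arc.

This is possible because, as $\varphi\to0$, the chain becomes straight, the arcs shrink to points, and $s\to3r/2-\eta$. The chain is strictly convex. Hence all robots other than $2j$ and $2j+1$ are below $L_j$, by a margin bounded away from zero independently of $\eta$.

Let $U$ consist of the configurations in a small open neighborhood of the reference one whose short edges are at positive distance from $O$. This set is open and nonempty. On $U$, the graph $\mathcal G_{\rm sens}$ is the path, so $\mathcal G_{\rm constr}$ is the path as well.

*Step 2: the constraint sets.* Let $P\in U$. Let $\tilde v_j$ be the point of $\partial O$ closest to the $j$th short edge, and use the frame at $\tilde v_j$. That edge is horizontal, at a small height $\delta>0$. Its constraint set is a ball intersected with $\{y\ge0\}$.

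The constraint set of a long edge is a ball intersected with the half-plane above the flat side of $O$ beneath it. The same is true of $\mathcal C_Q(p_{2j},p_{2j})$. Indeed, the closest strictly concave point to $p_{2j}$ is the endpoint of the arc on that side, and the tangent there contains the side.

Let $A$ be the convex wedge at $p_{2j}$ spanned by its two edges. The robot is at distance about $\sigma$ from $O$. So $\mathcal H_{2j}$ contains the triangle spanned by $p_{2j}$ and the points at distance $\sigma/2$ along its edges. Hence there is $\rho_0>0$, independent of $\eta$, such that within distance $\rho_0$ of $p_{2j}$ the set $X_{2j}$ coincides with
$$Y=A\cap\{y\ge0\}\cap B(z,r/2),$$
where $z$ is the midpoint of the long edge at $p_{2j}$. Moreover, $X_{2j}\subseteq Y\subseteq\{0\le y\le\delta\}$.

In the reference configuration, $Y$ is a segment of length $\lambda>0$, and $\lambda\to0$ as $\eta\to0$. Fix $\eta$ so that $2\lambda$ is smaller than $\rho_0$, $s_{\max}$, $r/8$ and half of the margins in Step 1. After shrinking the neighborhood, $Y\subset B(p_{2j},2\lambda)$, and therefore $X_{2j}=Y$.

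*Step 3: the first round.* The set $Y\cap\{y=0\}$ is a segment $[b,c]$ of length at least $\lambda/2$. Here $b$ is on the long edge and $c$ is on the circle about $z$. The long edge descends to the left. The center $z$ lies below and to the left of $c$. Using the line of the long edge and the tangent to the circle at $c$, we obtain
$$x-x(b)\ge\kappa y,\qquad x(c)-x\ge\kappa y\qquad\text{for all }q=(x,y)\in Y,$$
with $\kappa>0$ uniform over the neighborhood. One of the two left-hand sides is at least $\lambda/4$. Therefore
$$\langle q-b,q-c\rangle=y^2-(x-x(b))(x(c)-x)\le y\,(\delta-\kappa\lambda/4)\le0,$$
once the neighborhood is small enough. So $Y$ lies in the disk with diameter $[b,c]$, and $\operatorname{CC}(X_{2j})=(b+c)/2$.

Robot $2j$ thus moves exactly onto the tangent at $\tilde v_j$, and stays to the left of $\tilde v_j$. Symmetrically, robot $2j+1$ moves onto the same tangent, on the right. Robots $2,\dots,n-1$ move by at most $2\lambda$. Robots $1$ and $n$ move at most halfway along their edges. All robots other than $2j$ and $2j+1$ therefore remain low in the frame at $\tilde v_j$.

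Hence $P[1]$ is pinned at every $\tilde v_j$. By Lemma IV.2, $\operatorname{co}(P[t])$ contains $\tilde v_1$ and $\tilde v_m$ for all $t\ge1$. These points are more than $(m-1)r$ apart. The bound also holds at $t=0$, since convex hulls are nested by (P2). ∎

## Appendix II. Additional analysis results and proof of Theorem V.2

Scale lengths so that $R=1$. *Frame $j$* is the frame at the point of the arc with polar angle $\theta_j$. *Edge $j$* is the pair of robots $j,j+1$.

If a point has height $\delta_{j-1}$ in frame $j-1$ and coordinates $(-\xi,\delta_j)$ in frame $j$, then, with $\beta=\theta_j-\theta_{j-1}$,
$$\xi=\tan\frac\beta2+\frac{\delta_{j-1}-\delta_j\cos\beta}{\sin\beta}\in\ ]0.49\alpha,\ 0.56\alpha[.\tag{2}$$
Its abscissa in frame $j-1$ lies in the same interval, by symmetry. Both statements remain true if the two heights are multiplied by $2^{-t}$.

Consequently, an $\alpha$-chain has edges shorter than $1.12\alpha$ and is connected. Its robots satisfy $\|p_i\|^2\le1+0.32\alpha^2$ and have polar angles below $1/300$ in absolute value. By (P2), these last two bounds hold at all times. In every frame $j$, all robots therefore satisfy
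$$|x|\le1/100,\qquad y\ge-x^2.\tag{3}$$

Two robots that see each other are at distance at most $2\sqrt{0.32}\,\alpha<1.2\alpha$. Since $2\alpha\le\min\{r/2,s_{\max}\}$, such robots are neighbors, each ball in (1) contains $\mathcal H_i$ in its interior, and each robot reaches $\operatorname{CC}(X_i)$. The point of the arc closest to an edge also lies in that edge's ball. Thus $X_i$ is the intersection of $\mathcal H_i$ with half-planes, each tangent to the arc at the point closest to a constrained edge.

For the following definitions, fix $j$ and $t$, work in frame $j$, and write $\delta=\delta_j2^{-t}$.

Edge $j$ is *taut* at time $t$ if its two robots have height $\delta$, all robots have $y\le\delta$, robots $i\le j$ have $x<0$, and robots $i>j$ have $x>0$.

The robots $i<j$ are the *left followers* of edge $j$. If $p_j=(-\xi,\delta)$, give each point $(x,y)$ the coordinates
$$u=-\xi-x,\qquad w=\delta-y,$$
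which measure how far it is behind and below $p_j$. The left side of edge $j$ is *$(N,\gamma)$-lagging* at time $t$ if $p_j=(-\xi,\delta)$ with $\xi\ge\sqrt{30\delta}$, and there are $\ell,\mu>0$ with $\mu\ell\ge N\delta$ such that every left follower satisfies
$$u\ge\ell,\qquad \mu u\le w\le\gamma u.\tag{4}$$
In particular, the left followers then have $y\le-(N-1)\delta$. Right sides are defined by reflection, and the next two lemmas apply to them as well.

**Lemma A.1 (Undisturbed sides)** *Suppose that at time $t$ robot $j$ has heights $\delta_{j-1}2^{-t}$ and $\delta_j2^{-t}$ in frames $j-1$ and $j$. Suppose also that every robot $i<j$ has $x<0$ and $y\le\delta_{j-1}2^{-t}$ in frame $j-1$. Then the left side of edge $j$ is $(2^t/(3\alpha^2),\,1/20)$-lagging. Moreover, $\xi>0.49\alpha$, and the left followers have $y\le-\alpha^2/4$ in frame $j$.*

*Proof:* The bounds on $\xi$ follow from (2). In frame $j-1$, write $p_j-p_i=(a,h)$, and let $-z$ be the abscissa of $p_i$. By (2) and (3),
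$$a\ge0.49\alpha+z,\qquad 0\le h\le\alpha^4+z^2,$$
so $h/a\le1/100$. In frame $j$, robot $i$ has
$$u=a\cos\beta-h\sin\beta,\qquad w=a\sin\beta+h\cos\beta.$$
Hence $u\ge0.99a\ge\alpha/3$ and $\alpha\le w/u\le1/20$. Take $\ell=\alpha/3$ and $\mu=\alpha$, and use $\delta\le\alpha^42^{-t}$. ∎

Applying this lemma successively from each end of the chain shows that all edges are taut at time $0$.

**Lemma A.2 (One round)** *Let $2\le j\le n-2$. Suppose that at time $t$ the configuration is connected, edge $j$ is taut, and it is the only edge of $\mathcal G_{\rm sens}$ between $\{1,\dots,j\}$ and $\{j+1,\dots,n\}$. Suppose its left side is $(N,\gamma)$-lagging, with $N>2$ and $\gamma\le1/4$. Then at time $t+1$ its left side is $(N-1,\ \gamma N/(N-1))$-lagging. In particular, robot $j$ then has height $\delta/2$.*

*Proof:* *Step 1: the half-planes.* Let $-\omega_0$ be the polar angle of $p_j$ relative to $\theta_j$, so that $\tan\omega_0=\xi/(1+\delta)$. The followers lie to the left of and below $p_j$, so their polar angles are smaller. Every constraint arising from two robots in $\{1,\dots,j\}$, possibly equal, is therefore a half-plane
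$$y\ge x\tan\omega+\sec\omega-1,\qquad \omega_0\le\omega\le1/150.\tag{5}$$
Such a half-plane is closed under moving up and under moving left. Its points with $y\le\delta$ satisfy
$$x\le\delta\cot\omega-\tan\frac\omega2\le\frac{\delta(1+\delta)}\xi-0.49\xi\le-0.45\xi,\tag{6}$$
where the last step uses $\xi^2\ge30\delta$.

*Step 2: robot $j$.* By (P3), the graph $\mathcal G_{\rm constr}$ contains edge $j$ and at least one edge from $j$ to a follower. Edge $j$ contributes the half-plane $\{y\ge0\}$.

Let $\mu_*\ge\mu$ be the least value of $w/u$ among the followers in $\mathcal N_j$. Put $b=(-\xi-\delta/\mu_*,\,0)$. This point is on the segment from $p_j$ to such a follower, so $b\in\mathcal H_j$.

We claim that $b$ satisfies every constraint of robot $j$. The half-plane of an edge to a follower contains the point where that edge crosses $y=0$, and this point is $b$ or lies to the right of $b$. The half-plane of the term $\mathcal C_Q(p_j,p_j)$ contains $(-\tan\frac{\omega_0}2,0)$, which is also to the right of $b$. Hence $b\in X_j$.

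Let $a$ be the rightmost point of $[p_j,p_{j+1}]$ in $X_j$. By (6), $-\xi\le x(a)\le-0.45\xi$. The set $X_j$ lies in the axis-parallel rectangle with diagonal $[b,a]$, for the following reasons.

- Its points have $0\le y\le\delta$.
- All of $\mathcal N_j$ lies on or below the line through $b$ and $p_j$. This gives $x\ge x(b)$.
- If $(x,y)\in X_j$ and $x>-\xi$, then $(x,\delta)$ lies on $[p_j,p_{j+1}]$ by (6), and it satisfies all the constraints. This gives $x\le x(a)$.

By Remark II.1, robot $j$ moves to $(a+b)/2$. Its new position is $(-\xi',\delta/2)$, where
$$\xi'\ge0.725\,\xi,\qquad e:=\xi-\xi'\ge-\frac\delta{2\mu}.\tag{7}$$
Since $0.725^2>1/2$, we have $\xi'\ge\sqrt{30\,\delta/2}$.

*Step 3: the followers.* Let $i$ be a follower and let $c=\operatorname{CC}(X_i)$. Its neighbors are followers or robot $j$. So $X_i$ lies in the cone $\{u\ge0,\ \mu u\le w\le\gamma u\}$, with $u,w$ still measured from the old position of robot $j$. We claim that
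$$u(c)\ge\ell/2.\tag{8}$$

Suppose not. Since $p_i\in X_i$ and $u(p_i)\ge\ell$, the circumradius $\rho$ of $X_i$ exceeds $\ell/2$.

Consider the part of $\partial X_i$ in $\{u<\ell\}$. Shortest paths between two followers are monotone in $x$, so they avoid this region. This part of the boundary therefore lies on the boundary lines of half-planes (5) and on shortest paths from $p_j$ to followers. Each such path is either a segment of slope at most $\gamma$, or consists of a piece of the arc and tangents to it. All these curves have slopes of absolute value at most $1/4$.

It follows that $X_i$ has a unique rightmost point. From any other point of $X_i\cap\{u<\ell\}$, one can move a short distance within $X_i$ both to the left and to the right, with slope at most $1/4$ in absolute value. There is room on the left because $u(p_i)\ge\ell$.

Now let $z$ be a contact point with $u(z)<\ell$. Both $z$ and $c$ have $0\le w\le\ell/4$, so $|y(z)-y(c)|<\rho/2$. Hence $|x(z)-x(c)|>|y(z)-y(c)|$. If $z$ were not the rightmost point, one of the two short moves would increase the distance from $c$, which is impossible.

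So at most one contact point has $u<\ell$. It has $u\ge0$ and, by Remark II.1, weight at most $1/2$. This gives $u(c)\ge\ell/2$, a contradiction, and proves (8).

*Step 4: the new parameters.* Measured from the new position of robot $j$, the point $c$ has coordinates $u'=u+e$ and $w'=w-\delta/2$. Put
$$\ell'=\frac\ell2+e,\qquad\mu'=\frac{\mu\ell-\delta}{2\ell'}.$$
By (7), (8) and $\mu\ell\ge N\delta$,
$$u'\ge\ell'\ge\frac\ell2\Big(1-\frac1N\Big)>0,\qquad u'\ge u\Big(1-\frac1N\Big).$$
The second inequality gives $w'\le\gamma u\le\frac{\gamma N}{N-1}u'$. Since $\mu e+\delta/2\ge0$,
$$\frac{w'}{u'}\ge\mu-\frac{\mu e+\delta/2}{u'}\ge\mu-\frac{\mu e+\delta/2}{\ell'}=\mu'.$$
Finally, $\mu'\ell'=(\mu\ell-\delta)/2\ge(N-1)\,\delta/2$. ∎

*Proof of Theorem V.2:* The configuration is always connected, by (P3). We prove by induction on $k$, for $2k<n$, that edges $k,\dots,n-k$ are taut at all times $t\le T_k$. The case $k=1$ was noted above.

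Assume the claim for $k$, and let $2(k+1)<n$. Put $T=T_k$ and $N_0=2^T/(3\alpha^2)$. Consider the edges $k+1,\dots,n-k-1$, of which there are at least two. Call the left side of the first and the right side of the last *outer*, and all their other sides *inner*.

We show, for $s=0,\dots,2^T$, that at time $T+s$ these edges are taut and the two outer sides are
$$\Big(N_0-s,\ \frac{N_0}{20(N_0-s)}\Big)\text{-lagging}.$$
For $s=0$ this follows from the induction hypothesis and Lemma A.1.

Suppose it holds for some $s<2^T$. Lemma A.1 applies to every inner side. Since $2^T\le N_0/2$, every side is then $(N,\gamma)$-lagging with $N\ge1/(6\alpha^2)$ and $\gamma\le1/10$.

To apply Lemma A.2 to one of these edges $j$, we check that no other pair of robots sees across its normal. At least one of its sides is inner, say the right one. A segment from $(x_1,y_1)$ to $(x_2,y_2)$, with $x_1<0<x_2$, meets the negative $y$-axis if $y_1x_2+y_2|x_1|<0$. It is then blocked by $O$. There are three cases.

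- For two followers on opposite sides, both heights are negative.
- For a left follower and robot $j+1$, the expression is at most $-0.49\alpha(N-1)\delta+\delta/100<0$.
- For robot $j$ and a right follower, it is at most $\delta/100-\frac{\alpha^2}4\sqrt{30\delta}<0$, because $\delta<\alpha^4$.

So Lemma A.2 applies to both sides of each edge considered. These edges are taut at time $T+s+1$, and the outer sides have the stated parameters. This completes both inductions.

Now take $k=\lfloor n/5\rfloor$ and $t\le T_k$. Edges $k$ and $n-k$ are taut, so the polar angles of $p_k$ and $p_{n-k+1}$ differ by at least $(n-2k)\alpha\ge0.6n\alpha$. Both points lie outside the open unit disk. Hence
$$\operatorname{diam}P[t]\ge2\sin(0.3n\alpha)\ge0.59n\alpha,$$
whereas $\operatorname{diam}P[0]<1.12n\alpha$. ∎

## Appendix III. Proofs of results in Section VI

Let $\Sigma$ be the ball of radius $\epsilon/10$ about the midpoint of the arc. Call a line *admissible* if it meets $\Sigma$, misses $O$, and makes an angle of at most $10^\circ$ with the horizontal.

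**Lemma A.3 (Confinement)** *In a sufficiently large L-shaped room of radius $\epsilon$, let a local law satisfy (L1) and (L2). Let $P$ be a configuration in $\Sigma$, contained in a closed half-plane $\Pi$ with admissible boundary. Then the robots remain in $\Pi$ after one round.*

*Proof:* Add a set $Z$ of distant robots. Two of them lie on $\partial\Pi$, one far to each side.

If $\Pi$ is the upper half-plane, add a third robot far above $\Sigma$. Then $Z$ spans a triangle in $Q_\epsilon$ that contains $P$.

If $\Pi$ is the lower half-plane, add one robot far down each of the tangents at polar angles $\pm30^\circ$. The shortest path between these two robots contains the arc between those angles. Every point of $P$ lies on a vertical segment in $Q_\epsilon$ that joins this arc to the segment between the first two robots.

In both cases $P\subset\operatorname{rco}(Z)$. Also $\operatorname{rco}(Z)\subset\Pi$, since a path leaving $\Pi$ can be shortened along $\partial\Pi$.

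The flat sides of $O$ descend at $45^\circ$. Thus, in a large enough room, $Z$ can be placed so that its robots sense nothing and are sensed by no one. By (L1) they stay put. The original robots move to the same positions $P'$ as they would without $Z$. We obtain
$$\operatorname{rco}(P'\cup Z)\supseteq\operatorname{rco}(Z)=\operatorname{rco}(P\cup Z).$$
By (L2) and the strict monotonicity of the perimeter, equality holds. Hence $P'\subset\Pi$. ∎

*Proof of Theorem VI.1:* Take the four tangents at polar angles $-3\beta,-\beta,\beta,3\beta$. Put $p_2,p_3,p_4$ at the intersections of consecutive tangents, and $p_1,p_5$ at the first and last points of tangency. Choose $\beta>0$ so small that the perimeter of this configuration is at most $\min\{r,\epsilon/10\}$. The configuration is connected.

Let $L_-$ and $L_+$ be the two middle tangents. Let $v_-$ and $v_+$ be their points of tangency, and $q$ their intersection. We show that, up to relabeling robots $2,3,4$, the following always hold:

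(a) $p_3=q$; $\ p_2\in L_-$ is strictly left of $v_-$; $\ p_4\in L_+$ is strictly right of $v_+$;

(b) $p_1$ is left of $p_2$ and strictly below $L_-$, and the line $M_-$ through $p_1$ and $p_2$ is admissible; symmetrically for $p_5$, $p_4$, $L_+$ and a line $M_+$.

These hold initially. Assume they hold now. The hull contains $v_-$, and its perimeter is at most $\epsilon/10$ by (L2), so all robots lie in $\Sigma$. They form a convex chain lying on or below each of $M_-,L_-,L_+,M_+$. By Lemma A.3, they remain on or below these four lines after the round.

By Lemma II.3(i), robot $2$ is the only neighbor of robot $1$. So robot $1$ moves as it would in the two-robot configuration $(p_1,p_2)$. Apply Lemma A.3 to that configuration and to both half-planes bounded by $M_-$. The new position $p_1'$ lies on $M_-$. It is on or below $L_-$, and $p_1'\ne p_2$ by (L4). Hence $p_1'$ is left of $p_2$ and strictly below $L_-$. The same holds symmetrically for $p_5'$.

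Robots $1$ and $5$ are now low and on opposite sides, both in the frame at $v_-$ and in the frame at $v_+$. By (L3) and Lemma II.3(ii), each line $L_\pm$ carries a robot strictly on each side of $v_\pm$. Only robots $2,3,4$ are available. The one on $L_-$ left of $v_-$ is not on $L_+$, and the one on $L_+$ right of $v_+$ is not on $L_-$. So the third is on both lines, that is, at $q$. This proves (a).

The new position $p_2'$ is on or below $M_-$, so it lies in $[p_2,v_-[$. The slope of the line through $p_1'$ and $p_2'$ is therefore between those of $L_-$ and $M_-$. This line misses $O$:

- to the left of $p_1'$ it is on or above $M_-$;
- to the right of $p_2'$ it is above $L_-$;
- the segment $[p_1',p_2']$ lies in $Q_\epsilon$, because robot $1$ has a neighbor by (L3), and by Lemma II.3(i) that neighbor can only be robot $2$.

The new configuration lies in $\Sigma$ by (a) and (L2), so the line is admissible. The right side is symmetric, and (b) follows.

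By (a), the convex hull of the robots contains both $v_-$ and $v_+$ at all times. Rendezvous is therefore not achieved. ∎

*Proof of Corollary VI.2:* The proof of Lemma A.3 applies unchanged to the perturbed moves. In the proof of Theorem VI.1, property (L4) served only to exclude a move of robot $1$ to $p_2$, or of robot $5$ to $p_4$.

Suppose robot $1$ commanded that move. With the factor $1+\eta$, it would continue along $M_-$ to a point strictly above $L_-$, contradicting Lemma A.3. Robot $5$ is symmetric. So the proof of Theorem VI.1 applies to the error-free trajectory. ∎
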